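# Minimax exponents for scale-free nearest neighbor partitioning estimates of local variance under censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study partitioning estimates of the local variance that use $k$ nearest neighbors of each observation, but not the absolute distances to them. The lifetime is bounded, and the censoring time is independent of the data and exceeds that bound with positive probability. The design is any tie-free distribution on the unit cube of $\mathbb R^d$. Mean and variance are Hölder continuous with exponents $\alpha,\beta\le1$.

Even if every neighborhood is known up to a dilation, each such estimate has worst-case $L_1$ error at least $(nk)^{-2\alpha/d}n^{-o(1)}$. This is sharp up to $n^{o(1)}$ whenever $(nk)^{-2\alpha/d}>(k/n)^{\beta/(2\beta+d)}$. For $2\alpha/d<\beta/(2\beta+d)$, neighbor indices alone improve the exponent $2\alpha/d$ if and only if $d\ge2$ and $k$ grows like a power of $n$. On the line, all $n-1$ neighbor indices give no better exponent than the first two.

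**Keywords:** local variance, censoring, nearest neighbors, minimax lower bound, distance comparisons.

**AMS Subject classification:** 62G08, 62G20, 62C20, 62N01.

## 1 Introduction

Let $(X,Y,C),(X_1,Y_1,C_1),\dots,(X_n,Y_n,C_n)$ be i.i.d., with covariate $X\sim\mu$, lifetime $Y$ and censoring time $C$. In place of $Y_i$ one records $T_i=\min\{Y_i,C_i\}$ and $\delta_i=1_{\{Y_i\le C_i\}}$. Put
$$G(t)=P\{C>t\},\qquad m(x)=E\{Y|X=x\},\qquad \sigma^2(x)=\operatorname{Var}\{Y|X=x\}.$$

Ferrario [8], extending [9], estimates $\sigma^2$ by averaging a censored version of $(Y_i-Y_{N[i,1]})(Y_i-Y_{N[i,2]})$ over the cells of a partition. Here $N[i,j]$ is the index of the $j$-th nearest neighbor of $X_i$. For Hölder exponents $\alpha$ of $m$ and $\beta$ of $\sigma^2$, and without assuming a design density, she gives the $L_1$ rate
$$(\log n/n)^{1/6}+\max\{n^{-2\alpha/d},\,n^{-\beta/(2\beta+d)}\}.\tag{1}$$
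Related estimates of the residual variance are studied in [6] and [13].

The term $n^{-2\alpha/d}$ is unavoidable for a grid design [4, 18]. A random design contains unusually close pairs, and estimates that select them do better [15]. For uncensored data with a regular design density, Shen et al. [16] found the minimax rate when $d=1$, in which $n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}$ replaces $n^{-2\alpha}$. Aronow and Lopatto [2] treat constant variance in all dimensions.

These results do not decide whether a better use of the first two neighbors improves (1), or how many neighbors are needed. One might expect that a small ratio of the first to the second neighbor distance identifies the close pairs. We show that, uniformly over designs, it does not.

For partitioning estimates that know each $k$-neighborhood up to a dilation, the term $n^{-2\alpha/d}$ can be reduced to $(nk)^{-2\alpha/d}$ for an explicit range of $k$, and no further, up to $n^{o(1)}$. In particular, the second term of (1) has the optimal exponent among these estimates when $k=n^{o(1)}$. The first term can be deleted once the Kaplan–Meier estimate is truncated from below. Our lower bounds are minimax statements. Their least favorable designs are singular and depend on $n$, and we make no claim about designs with a regular density.

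Section 2 defines the classes of estimates. Section 3 proves the main lower bound. Section 4 strengthens it on the line when only indices are known. Section 5 gives the upper bounds.

## 2 Some Definitions and Assumptions

Fix $\alpha,\beta,g\in(0,1]$ and $\Gamma,\Lambda>0$. Let $\mathcal D$ be the class of distributions satisfying the following conditions.

**(A1)** $0\le Y\le1$, $C\ge0$ is independent of $(X,Y)$, $G$ is continuous on $\mathbb R$, and $G(1)\ge g$.

**(A2)** $X\in[0,1)^d$ and $P\{\|X_1-X_2\|=\|X_1-X_3\|\}=0$, with the Euclidean norm.

**(A3)** $|m(x)-m(z)|\le\Gamma\|x-z\|^\alpha$ and $|\sigma^2(x)-\sigma^2(z)|\le\Lambda\|x-z\|^\beta$ for all $x,z$.

Let $1\le k<n$ and $\rho_{i,j}=\|X_{N[i,j]}-X_i\|$. The *index data* are the numbers $N[i,j]$ for $i\le n$, $j\le k$. The *shape data* consist of these and of the vectors $(X_{N[i,j]}-X_i)/\rho_{i,k}$.

An *index estimate* uses a deterministic cubic partition of $[0,1)^d$ of any side $h$ with $1/h\in\mathbb N$. Its value on a cell $A$ is an arbitrary measurable function, which may depend on $A$, of the index data and of $(T_i,\delta_i,1_A(X_i))_{i\le n}$. A *shape estimate* may use the shape data as well.

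The estimate of [8] is an index estimate with $k=2$. Shape estimates may also use kernel weights depending on $\rho_{i,j}/\rho_{i,k}$, or local polynomial residuals on the $k$ neighbors. Let $\mathcal R_n^{\rm ind}(k)\ge\mathcal R_n^{\rm sh}(k)$ be the infima, over the two classes, of
$$\sup_{\mathcal D}E\int|\sigma_n^2(x)-\sigma^2(x)|\,\mu(dx).$$

We abbreviate $\gamma=2\alpha/d$ and $\nu=\beta/(2\beta+d)$. Positive constants $c$, and the constants hidden in $\lesssim$, may change from line to line. They never depend on $n$, $k$, $h$ or the member of $\mathcal D$.

Two geometric facts hold for tie-free points in the unit cube:
$$\#\{i:\ a\in\{N[i,1],\dots,N[i,k]\}\}\lesssim k\quad\text{for every }a,\qquad \sum_i\rho_{i,k}^d\lesssim k.\tag{2}$$
The first is [11, Corollary 6.1]. The second holds because no point lies in $k+1$ of the open balls with centers $X_i$ and radii $\rho_{i,k}/2$. Otherwise the center of the largest of them would have $k$ neighbors closer than $\rho_{i,k}$.

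## 3 Lower Bound under Known Shapes of the Neighborhoods

**Theorem 3.1** *For every $\varepsilon>0$, all sufficiently large $n$ and all $1\le k<n$,*
$$\mathcal R_n^{\rm sh}(k)\ge n^{-\varepsilon}(nk)^{-2\alpha/d}.$$
*This remains true if the uncensored $Y_i$ are observed.*

The design will consist of isolated blocks whose sizes are hidden. Rare large blocks supply pairs that look close but have different means. We need these pairs to imitate additional noise in the whole law of the data, and we prepare this with a lemma.

Trading noise for a rough mean goes back to [18] and [16]. Three-point responses and the absorption of signed corrections into a prior are also used in [2].

Let $\mathcal L(f,v)$ be the law on $\{-1,0,1\}$ with mean $f$ and variance $v$. It gives mass $(v+f^2\pm f)/2$ to $\pm1$. Since it is affine in $(f,v+f^2)$,
$$\tfrac12\mathcal L(f+t,v)+\tfrac12\mathcal L(f-t,v)=\mathcal L(f,v+t^2).\tag{3}$$

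Fix positive integers $J,p,L_*$, an alphabet $\mathcal A$ of size $B\ge2$, and a small $a>0$. Put $v_0=1/4$ and $\bar v=v_0+(pJ+1)a^2$. A *stage* is a tuple of integers $(l,q,e,s)$ with
$$0\le l<L_*,\qquad 1\le q\le\min\{J,B^l\},\qquad e\in\{0,1\},\qquad 1\le s\le J.$$
A *type* $\omega$ is a sequence of at most $p$ stages, possibly the empty sequence $\emptyset$. Its length $L(\omega)$ is the sum of $l+e$ over its stages.

A *site* of type $\omega$ and variance $v$ is generated as follows, with all choices independent.

1. Initially the only active word is the empty word. It receives a mark $\pm(\bar v-v-a^2\sum s)^{1/2}$, the sum being over the stages. All signs are fair.
2. At stage $(l,q,e,s)$, each active word $x$ draws a uniformly random $q$-element subset of $\mathcal A^l$. It is replaced by all words $xyz$ with $y$ in that subset and $z\in\mathcal A^e$. Each new active word receives a mark $\pm a\sqrt s$.

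To draw a point from the site, choose a final active word uniformly and extend it by i.i.d. uniform letters to an infinite word $u$. Let $f(u)$ be the sum of the marks collected along $u$, and draw $Z\sim\mathcal L(f(u),v)$. Thus $|f|\lesssim a$, and $f(u)$ depends only on the first $L(\omega)$ letters.

If only one point is drawn from a random site, then $u$ is uniform and $Z\sim\mathcal L(0,\bar v)$ is independent of $u$. Such a *lone* point has the same law for all $\omega$ and $v$.

Now allocate at most $J$ points, in any fixed way, to independent sites of the same type $\omega$ and variance $v$. Let $P_{\omega,v}$ be the joint law of their pairs $(u,Z)$. Write $\|\cdot\|_1$ for the total variation norm.

**Lemma 3.2** *There is $c_0=c_0(J,p,B)\ge1$ with the following property. Let $a\le1/c_0$, $0<\tau\le1/2$ and $v_1=v_0+\tau a^2/(c_0L_*)$. Then there are priors $\pi_0,\pi_1$ on types such that*
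$$\pi_j(\emptyset)\ge1-\tau,\qquad \sum_\omega\pi_j(\omega)B^{L(\omega)}\le4\qquad(j=0,1),$$
*and, for every allocation,*
$$\Big\|\sum_\omega\pi_0(\omega)P_{\omega,v_0}-\sum_\omega\pi_1(\omega)P_{\omega,v_1}\Big\|_1\le c_0(\tau^p+B^{-L_*}).$$

**Proof** Constants here depend only on $J,p,B$, and none of the interpolation coefficients depends on the allocation. Let $\omega$ have fewer than $p$ stages.

*Step 1: interpolation in the variance.* Averaging over the initial signs removes the odd powers of the initial marks. Hence $P_{\omega,v}$ is a polynomial in $v$ of degree at most $J$. For $0<\eta\le1$, Lagrange interpolation gives
$$P_{\omega,v_0+\eta a^2}-P_{\omega,v_0}=\sum_{s=1}^Jb_s\,(P_{\omega,v_0+sa^2}-P_{\omega,v_0}),\qquad|b_s|\lesssim\eta.\tag{4}$$

*Step 2: replacing noise by marks.* Fix $s$. Let $P(l,q,e)$ be the law, at variance $v_0$, obtained by appending $(l,q,e,s)$ to $\omega$. In this notation we allow all $l\le L_*$ and $q\le B^l$. Put $D_l(q)=P(l,q,1)-P(l,q,0)$.

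Under $P(L_*,B^{L_*},0)$, the points receive independent new marks except with probability at most $J^2B^{-L_*}$. By (3), this law is therefore within $2J^2B^{-L_*}$ of $P_{\omega,v_0+sa^2}$. Also $P(l,B^l,1)=P(l+1,B^{l+1},0)$. Telescoping yields
$$\Big\|P_{\omega,v_0+sa^2}-P(0,1,0)-\sum_{l<L_*}D_l(B^l)\Big\|_1\lesssim B^{-L_*}.\tag{5}$$

*Step 3: interpolation in the design.* We claim that
$$D_l(B^l)=\sum_{q\le\min\{J,B^l\}}\lambda_{l,q}D_l(q),\qquad|\lambda_{l,q}|\lesssim B^{-l}.\tag{6}$$
This is trivial if $B^l\le J$. Otherwise condition on all choices up to the end of $\omega$, and group the points by site and active word.

In a group of $j$ points, the next $l$ letters induce a given partition into $i$ classes with probability $q(q-1)\cdots(q-i+1)/q^j$. Given the partition, the classes receive distinct uniformly random words, whatever $q$ is. If all classes in all groups are singletons, the new marks are independent for both values of $e$, so this case contributes nothing to $D_l(q)$.

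Consequently $D_l(q)$ is a polynomial in $1/q$ of degree less than $J$, without constant term. Interpolate it at $0,1,1/2,\dots,1/J$ and evaluate at $B^{-l}$. This proves (6).

*Step 4: positivity.* Combining (4)–(6) gives
$$P_{\omega,v_0+\eta a^2}-P_{\omega,v_0}=\sum_{\omega'}M(\omega,\omega')P_{\omega',v_0}+E_\omega,\qquad\|E_\omega\|_1\lesssim B^{-L_*}.$$
The sum is over $\omega$ and its extensions by one stage, and the rows of $M$ sum to zero. The factor $B^{-l}$ in (6) compensates for the added length. Thus for $\eta=\tau/(c_0L_*)$ with $c_0$ large,
$$\sum_{\omega'}|M(\omega,\omega')|B^{L(\omega')}\le\tau B^{L(\omega)}.$$

Let $w_0$ be the unit mass at $\emptyset$, and let $w_j=w_{j-1}|M|$ for $j\le p$, with entrywise absolute values. Then $\sum_\omega w_j(\omega)B^{L(\omega)}\le\tau^j$. Put
$$w=w_0+\dots+w_p,\qquad w'=w+(w-w_p)M.$$
Since $(w-w_p)|M|=w-w_0$, we have $w_0\le w'\le2w$. The measures $w$ and $w'$ have the same mass, which lies in $[1,1/(1-\tau)]$. Moreover,
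$$\sum wP_{\omega,v_1}-\sum w'P_{\omega,v_0}=\sum(w-w_p)E_\omega+\sum w_p\,(P_{\omega,v_1}-P_{\omega,v_0}),$$
and this has norm $\lesssim B^{-L_*}+\tau^p$. Normalize $w'$ to obtain $\pi_0$ and $w$ to obtain $\pi_1$. ∎

**Proof of Theorem 3.1** Let $0<\varepsilon<1$ and fix an estimate with side $h$. Take
$$p=\lceil2/\varepsilon\rceil,\quad J=3p,\quad\tau=n^{-\varepsilon},\quad\mathcal A=\{0,2,\dots,2b-2\}^d,\quad B=b^d,\quad L_*=\lceil2\log_Bn\rceil.$$
Choose the integer $b$ so large that $2^{dpL_*}\lesssim n^\varepsilon$. Put
$$S=\max\{1,\lfloor n^{1-\varepsilon}/k\rfloor\},\quad K=n/S,\quad r=\lceil(K^2n^\varepsilon)^{1/d}\rceil,\quad\ell^d=\frac{n^{-2\varepsilon}}{Sr^d}.$$
Since $K\le2kn^\varepsilon$, we have $\ell^d\gtrsim n^{-4\varepsilon}/(nk)$.

*The distributions.* Under hypothesis $j\in\{0,1\}$, each of $S$ blocks independently draws a type $\omega$ from $\pi_j$. It then generates $r^d$ independent sites of this type and of variance $v_j$, indexed by $z\in\{0,\dots,r-1\}^d$. An observation chooses a block and a site uniformly and draws $(u,Z)$ there. Set
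$$X=x_{\rm block}+\ell(2b)^{L(\omega)}\Big(2z+\sum_{i\ge1}u_i(2b)^{-i}\Big),\qquad Y=\frac{1+Z+U}3,\tag{7}$$
with $U$ independent and uniform on $[0,1]$. The translations $x_{\rm block}$ are chosen below. Any fixed censoring law allowed by (A1) may be used.

A block lies in a cube of side $2r\ell(2b)^{L(\omega)}$. Its *room* is the concentric cube enlarged by the factor $1+4\sqrt d$. By Lemma 3.2, the expected volume of a room is
$$\lesssim r^d\ell^d2^{dpL_*}\lesssim n^{-\varepsilon}/S.$$

*Placing the rooms.* Cubes can be packed disjointly into a container cube if their total volume is at most $2^{-d}$ times its volume. Indeed, round their sides up to dyadic fractions of its side, and insert them in decreasing order.

Suppose first that $h\le1/4$. Let $h'$ be the least multiple of $h$ with $h'\ge S^{-1/d}/4$. Call the grid cubes of side $h'$ in $[0,1/2)^d$ *homes*. Assign the blocks to the homes in advance, as evenly as possible, so that each home gets $\lesssim Sh'^d$ blocks.

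If the rooms assigned to a home satisfy the volume condition, pack them into it by a fixed rule. Pack all other rooms into $[1/2,1)^d$. By Markov's inequality, this last packing is possible with probability $1-o(1)$, and each given home holds its rooms with probability $1-o(1)$, uniformly.

If $h>1/4$, let one cell be the only home and put $h'=h$. It holds all rooms with probability $1-o(1)$. Whenever the placement fails, use an arbitrary member of $\mathcal D$ instead.

For a cell $A$ in a home, let $\Omega_A$ be the event that the placement succeeds and this home holds its rooms. If $h'>h$, require also that all blocks of this home have type $\emptyset$. There are boundedly many such blocks, so $P(\Omega_A)\to1$ uniformly in both cases.

On $\Omega_A$, the mass $\mu(A)$ equals a constant $\mu_A$, and $1_A(X)$ is a fixed function of the block, site and word. Neither depends on the hypothesis, and $\sum_A\mu_A=1$.

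*Membership in $\mathcal D$.* The design is a finite mixture of products of atomless measures. Spheres are therefore null sets, which gives (A2). The variance is the constant $(v_j+1/12)/9$, and $m=1/2+f/3$ on the support. Support points with different values of $f$ are at least $\ell$ apart. For $a=c\ell^\alpha$ with $c$ small, $m$ is Hölder on the support with constant $\Gamma$, and it extends to $\mathbb R^d$ with the same constant.

*Indistinguishability.* Let $O$ record the block, site, word and value $Z$ of every observation. If a block has more than $3p$ points that are not lone, it has $p$ disjoint pairs each sharing a site. The probability that this occurs in some block is at most $S(K^2/r^d)^p\le1/n$.

Given any other allocation, the blocks are independent, and the lone points contribute a common independent factor. By Lemma 3.2, the two laws of $O$ are at distance
$$\lesssim1/n+S(\tau^p+B^{-L_*})\to0.$$

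By Chernoff's inequality, every block contains more than $k$ points with probability $1-o(1)$. Then the $k$ neighbors of each point lie in its own block. The translation and the dilation in (7) cancel from the shape data, so these data are a fixed function of $O$.

Hence, outside an event of probability $o(1)$, we have $\mu(A)=\mu_A$, and the value of the estimate on $A$ is a fixed function of $O$ and the independent variables $U_i,C_i$. The two variances differ by $(v_1-v_0)/9$. The two probabilities of an error of at least half this amount therefore sum to at least $1-o(1)$. Summing with the weights $\mu_A$, the maximal risk is
$$\gtrsim v_1-v_0\gtrsim n^{-\varepsilon}\ell^{2\alpha}/\log n\gtrsim n^{-10\varepsilon}(nk)^{-2\alpha/d}.$$
Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## 4 Lower Bound under Unknown Shapes of the Neighborhoods

On the line, even the complete neighbor lists do not improve the exponent.

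**Theorem 4.1** *Let $d=1$. For every $\varepsilon>0$ and all sufficiently large $n$,*
$$\mathcal R_n^{\rm ind}(n-1)\ge n^{-2\alpha-\varepsilon}.$$

We use Behrend's theorem [3]: $\{0,\dots,H-1\}$ has a subset of size $H^{1-o(1)}$ with no nontrivial three-term arithmetic progression. The use of such sets to keep distance comparisons unchanged is due to Ellenberg and Jain [7].

**Proof** Let $0<\varepsilon<1$. Choose a progression-free set of $S=\lceil n^{1+\varepsilon}\rceil$ integers in $\{0,\dots,H-1\}$, with $H\le n^{1+2\varepsilon}$. Apply Lemma 3.2 with $\mathcal A=\{0,1\}$ and with $p,J,\tau,L_*$ defined as before. Under hypothesis $j$, each chosen integer $z$ independently receives one site, with type drawn from $\pi_j$, variance $v_j$ and mass $1/S$.

For a word $u$ of a site, delete every letter at which the tree of possible words of that site does not branch. Call the result $\tilde u$. Define $Y$ as in (7), and put
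$$X=\frac1H\Big(z+\frac34\sum_{i\ge1}\tilde u_i4^{-i}\Big).$$
The design is atomless. A site has at most $(2J)^p$ final active words, so each keeps at most $(2J)^p$ letters. Points with different values of $f$ are thus $\gtrsim1/H$ apart, and $a=cH^{-\alpha}$ is admissible.

Let $O$ record the sites, the original words and the values $Z$. It determines the order of the covariates, because deletion preserves lexicographic order. For sample points $x<y<x'$ it also determines whether $y-x<x'-y$:

- If the three sites are distinct, the second difference of their integers is a nonzero integer. The offsets change it by at most $1/2$.
- If exactly two points share a site, they form the closer pair.
- If all three share a site, the two with the longer common prefix form the closer pair. Deletion does not change which two these are.

So $O$ determines all neighbor lists. Some site has more than $J$ points with probability at most $n(n/S)^J\to0$. By Lemma 3.2, the two laws of $O$ are at distance $o(1)+O(Sn^{-2})\to0$.

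A cell $A$ cuts at most two of the intervals $[z/H,(z+1/4)/H]$. With probability at least $1-2\tau$, their sites have type $\emptyset$. On this event $\mu(A)$ is a constant and $(1_A(X_i))_i$ is a fixed function of $O$. The last paragraph of the proof of Theorem 3.1 now gives a maximal risk $\gtrsim v_1-v_0\gtrsim n^{-2\alpha-6\varepsilon}$. ∎

## 5 Rate of Convergence

Let $G_n$ be the Kaplan–Meier estimate of $G$. Given a quadratic form $Q=\sum q_{ab}Y_aY_b$, define $\widetilde Q$ by the substitutions used in [8]:
$$Y_a^2\mapsto\frac{\delta_aT_a^2}{G(T_a)},\qquad Y_aY_b\mapsto\frac{\delta_aT_a}{G(T_a)}\,\frac{\delta_bT_b}{G(T_b)}\quad(a\ne b).$$
Define $\widehat Q$ in the same way with $\max\{G_n,g\}$ in place of $G$. All our estimates have the form
$$\sigma_n^2(x)=\frac{\sum_i\widehat Q_i1_A(X_i)}{\sum_i1_A(X_i)}\qquad(x\in A,\ 0/0=0).\tag{8}$$
The choice $Q_i=(Y_i-Y_{N[i,1]})(Y_i-Y_{N[i,2]})$ gives the estimate of [8], with $G_n$ truncated at $g$.

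**Theorem 5.1** *For this choice and $h\asymp n^{-1/(2\beta+d)}$, the maximal risk over $\mathcal D$ is $\lesssim n^{-\nu}+n^{-\gamma}$.*

**Theorem 5.2** *Let $\gamma<\nu$. Then, for $1\le k<n$,*
$$\mathcal R_n^{\rm sh}(k)\lesssim(k/n)^\nu+(\log n)^c(nk)^{-\gamma}.$$
*If also $d\ge2$, there is $\chi=\chi(d)\in(0,1)$ such that*
$$\mathcal R_n^{\rm ind}(k)\lesssim(k/n)^\nu+(\log n)^c(nk^\chi)^{-\gamma}.$$

The proofs need two lemmas. Write $\mathbf X=(X_1,\dots,X_n)$.

**Lemma 5.3** *Let the coefficients $q^i_{ab}$ of $Q_i$ be functions of $\mathbf X$ with $\sum_{a,b}|q^i_{ab}|\le4$. Put $\lambda_{ia}=\sum_b(|q^i_{ab}|+|q^i_{ba}|)$, and suppose that $\lambda_a:=\sum_i\lambda_{ia}\le\Delta$ for all $a$, where $\Delta\ge1$. Then the risk of (8) is*
$$\lesssim h^\beta+\sqrt{\frac{\Delta}{nh^d}}+E\,\frac1n\sum_i\big|E\{Q_i|\mathbf X\}-\sigma^2(X_i)\big|.$$

**Proof** Let $n_A$ be the number of points in $A$. The estimate is bounded, so its loss is
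$$\lesssim h^\beta+\sum_A\Big|\mu(A)-\frac{n_A}n\Big|+\frac1n\sum_A\Big|\sum_{X_i\in A}(\widehat Q_i-\sigma^2(X_i))\Big|.$$
The middle term has expectation at most $(nh^d)^{-1/2}$. By (A1), $E\{\widetilde Q_i|\mathbf X\}=E\{Q_i|\mathbf X\}$. The Efron–Stein inequality gives
$$\operatorname{Var}\Big\{\sum_{X_i\in A}\widetilde Q_i\,\Big|\,\mathbf X\Big\}\lesssim\sum_a\Big(\sum_{X_i\in A}\lambda_{ia}\Big)^2\le8\Delta n_A,$$
and $\sum_A\sqrt{n_A}\le\sqrt{nh^{-d}}$. It remains to bound
$$\sum_i|\widehat Q_i-\widetilde Q_i|\lesssim\sum_a\lambda_a\delta_a|G_n(T_a)-G(T_a)|.\tag{9}$$

Condition on all $(X_j,Y_j)$, so that the $C_j$ are censored at fixed times. Put $R(s)=\#\{j:T_j\ge s\}$ and $T^*=\max_jT_j$. The martingale representation of the Kaplan–Meier estimate [10, Section 3.2] gives, for $t\le1$,
$$E\Big(\frac{G_n(t\wedge T^*)}{G(t\wedge T^*)}-1\Big)^2=E\int_0^t\frac{G_n(s-)^2}{G(s)^2}\,\frac{1_{\{R(s)>0\}}}{R(s)}\,d(-\log G)(s).$$

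Let $r_a=\#\{j:Y_j\ge Y_a\}$. For $s\le Y_a$, $R(s)$ stochastically dominates a binomial $(r_a,g)$ variable, so $E\,2/(R(s)+1)\le2/(gr_a)$. Taking $t=Y_a$ shows that $E\,\delta_a|G_n(T_a)-G(T_a)|\lesssim r_a^{-1/2}$.

The $j$-th smallest of the $r_a$ is at least $j$, and $\sum_a\lambda_a\le8n$. Hence (9) has expectation
$$\lesssim\Delta\sum_{j\le n/\Delta}j^{-1/2}+n\sqrt{\Delta/n}\lesssim\sqrt{n\Delta}.\qquad∎$$

**Proof of Theorem 5.1** By (2), $\Delta\lesssim1$. Also
$$E\{Q_i|\mathbf X\}-\sigma^2(X_i)=(m(X_i)-m(X_{N[i,1]}))(m(X_i)-m(X_{N[i,2]})).$$
Its absolute value is at most $\Gamma^2\rho_{i,2}^{2\alpha}$, and by (2) the average of these bounds is $\lesssim n^{-\min\{1,\gamma\}}$. Apply Lemma 5.3. ∎

The next lemma shows that, for $d\ge2$, comparisons certify pairs that are on average polynomially closer than the general nearest neighbor bound $N^{-1/d}$. Call a configuration $x\in(\mathbb R^d)^N$ *consistent* with $\xi$ if, for all indices $a,a',a''$,
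$$\|x_a-x_{a'}\|<\|x_a-x_{a''}\|\iff\|\xi_a-\xi_{a'}\|<\|\xi_a-\xi_{a''}\|.$$

**Lemma 5.4** *For $d\ge2$ there is $\chi\in(0,1)$ with the following property. Let $\xi_1,\dots,\xi_N$ be i.i.d. and satisfy (A2). With probability $1-O(e^{-N^c})$ there is a probability distribution $w$ on pairs of distinct indices such that*
$$\sum w_{aa'}\|x_a-x_{a'}\|\lesssim N^{-(1+\chi)/d}\operatorname{diam}x\qquad\text{for every consistent }x.$$
*All constants depend only on $d$.*

**Proof** We may assume that $N$ is large. Put $j=\lceil N^{0.9}\rceil$. A ball *separates* a pair if it contains exactly one of its points.

*Step 1: rarely separated pairs.* For even $M$, any $M$ points in $\mathbb R^d$ have a perfect matching in which every ball separates $\lesssim M^{1-1/d}$ pairs ([5]; see [14, Section 5.4]). Apply this to $M=2\lceil j^{5/4}\rceil$ i.i.d. points, and keep each point independently with probability $j/(2M)$.

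Balls cut out $\lesssim M^{d+1}$ subsets. By Chernoff's inequality and a union bound, with probability $1-O(e^{-cj^{1/8}})$:

- at most $j$ points are kept;
- $\gtrsim j^{3/4}$ matched pairs survive;
- every ball separates $\lesssim j^{3/4-5/(4d)}$ surviving pairs.

Pad the kept points with fresh ones to obtain an i.i.d. sample of size $j$. Such a sample therefore carries, with the stated probability, a distribution on pairs of which every ball separates mass $\lesssim j^{-5/(4d)}\le N^{-9/(8d)}$.

Given $\xi_a$ and its distance to its $(j+1)$-st neighbor, its $j$ nearest neighbors are i.i.d. By a union bound, we may assume that they carry such a distribution $w^a$ for every $a$.

*Step 2: certified reference points.* This step is a weak, uniform form of the rigidity studied in [1, 12]. Call a cube $E$ *full* for a consistent configuration $x$ if each of its $b^d$ congruent subcubes contains a point of $x$. Call an index *near* $E$ if its point in $x$ is within one subcube diameter of $E$.

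We claim that, for a suitable $b=b(d)$, a full cube yields a set $\mathcal Z$ of at most $b^d$ indices with
$$\|y_a-y_{a'}\|\lesssim\sum_{z\in\mathcal Z}\big|\|y_a-y_z\|-\|y_{a'}-y_z\|\big|\tag{10}$$
for all consistent $y$ and all $a,a'$ near $E$.

Take $E=[0,1]^d$ and $b$ divisible by 4. Choose one representative in each subcube, and let $\mathcal Z$ index those of the subcubes of $E'=[1/4,3/4]^d$. Fix a large $t$.

Any two points of $E'$ are joined by a polygon in the interior of $E$ whose edge lengths increase strictly and lie in $(1/t,2/t)$. To obtain it, take a path with short nonzero steps, and replace each step by two edges of length close to $3/(2t)$. This uses $d\ge2$. The property is stable under small perturbations. By compactness, for large $b$ any two points indexed by $\mathcal Z$ are joined by such a polygon with representatives as vertices.

Consistency preserves comparisons of consecutive edges. Hence every pair in $\mathcal Z$ of $x$-length at most $1/t$ is shorter in $y$ than every pair in $\mathcal Z$ of $x$-length at least $2/t$. Let $r$ be the largest $y$-length of a pair of the first kind.

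With constants independent of $t$, the set $\{y_z\}_{z\in\mathcal Z}$ then has diameter $\lesssim tr$ and contains $\gtrsim t^d$ points at mutual distances at least $r$. A set of this diameter in a slab of width $r$ holds only $\lesssim t^{d-1}$ such points. So for large $t$, the set $\{y_z\}$ has width at least $r$ in every direction.

If $a$ is near $E$, the representative at some corner of $E'$ is closer to $x_a$ than to the representative at the opposite corner. Therefore $\|y_a-y_z\|\lesssim tr$ for all $z\in\mathcal Z$. Now (10) follows from the width bound and the identity
$$2\langle y_a-y_{a'},y_z-y_{z'}\rangle=\big(\|y_a-y_{z'}\|^2-\|y_{a'}-y_{z'}\|^2\big)-\big(\|y_a-y_z\|^2-\|y_{a'}-y_z\|^2\big).$$

*Step 3: a dichotomy.* Call a cube *heavy* if it contains more than $b^dj$ points.

Suppose that some consistent $x$ has a full heavy cube $E$. Choose $x_a$ in a subcube with more than $j$ points. Its $j$ nearest neighbors are near $E$. Take $w=w^a$. For consistent $y$, each ball centered at $y_z$ cuts out the same indices as some ball centered at $\xi_z$. Integrating over the radius shows that each summand in (10) has $w$-mean $\lesssim N^{-9/(8d)}\operatorname{diam}y$, as required.

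Otherwise let $w$ be the law of a uniformly chosen index and its nearest neighbor. Place a consistent $x$, scaled to diameter $1/2$, in $[0,1)^d$. Consider the $b$-adic cubes of generation $u$, where $b^{ud}\asymp N^{1/20}$.

Every heavy cube has an empty subcube, and parents of heavy cubes are heavy. So the heavy cubes of generation $u$ have total volume at most $(1-b^{-d})^u\lesssim N^{-c}$. By (2), applied within each of them, their points satisfy $\sum\rho_{a,1}^d\lesssim N^{-c}$. The remaining points number $\lesssim N^{0.95}$ and satisfy $\sum\rho_{a,1}^d\lesssim1$. Hölder's inequality gives
$$\frac1N\sum_a\rho_{a,1}\lesssim N^{-(1+c)/d}+N^{-1.05/d}.\qquad∎$$

**Proof of Theorem 5.2** Let $V_i=\{i,N[i,1],\dots,N[i,k]\}$. We use (8) with $h\asymp(k/n)^{1/(2\beta+d)}$ and
$$Q_i=\tfrac12\sum w^i_{ab}(Y_a-Y_b)^2,$$
where $w^i$ is a probability distribution on pairs of distinct indices, chosen as follows.

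*With shape data*, choose the $j$ with the smallest $\rho_{j,1}$ among those with $j\in V_i$ and $i\in V_j$. Let $w^i$ be the unit mass at $(j,N[j,1])$. This choice is computable, because for $j\ne i$ both $\rho_{j,1}/\|X_i-X_j\|$ and $\|X_i-X_j\|/\rho_{i,k}$ are known. In this case put $\chi=1$.

*With index data*, let $w^i$ be a distribution on pairs from $V_i$ that minimizes
$$\sup_x\sum w_{ab}\|x_a-x_b\|/\rho_{i,k}(x).$$
The supremum is over all tie-free configurations with the observed index data. These data take finitely many values, so the choice is measurable.

Put $D_i=\sum w^i_{ab}\|X_a-X_b\|$. In both cases $D_i\le\rho_{i,k}$, and all points used by $Q_i$ lie within $2\rho_{i,k}$ of $X_i$. By (2), $\Delta\lesssim k$. The assumption $\gamma<\nu$ implies $2\alpha<1$ and $\gamma<1/2$. Jensen's inequality gives
$$|E\{Q_i|\mathbf X\}-\sigma^2(X_i)|\lesssim D_i^{2\alpha}+\rho_{i,k}^\beta.$$
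By (2), the average of $\rho_{i,k}^\beta$ is $\lesssim(k/n)^{\beta/d}\le(k/n)^\nu$. It remains to bound the average of $D_i^{2\alpha}$.

Call a dyadic cube $W$ of side $s_W$ *crowded* if more than $k$ sample points lie within distance $\sqrt d\,s_W$ of it. Starting from the unit cube, split crowded cubes until they are uncrowded or have side at most $n^{-2}$. Each generation has $\lesssim n/k$ crowded cubes, so the resulting partition $\mathcal W$ has $\lesssim(n/k)\log n$ members.

For $X_i\in W\in\mathcal W$ the parent of $W$ is crowded, whence $\rho_{i,k}\lesssim s_W$. If $W$ is uncrowded, each of its $n_W$ points lists all the others among its $k$ neighbors.

We claim that, with probability $1-O(1/n)$, for all $X_i\in W\in\mathcal W$,
$$D_i\lesssim(\log n)^c\,s_W\,n_W^{-(1+\chi)/d}+n^{-2}.\tag{11}$$
This is immediate if $s_W\le n^{-2}$ or if $n_W$ is below a fixed power of $\log n$. For the other cubes, we use that the points in any fixed cube are i.i.d. given their number.

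For index data, Lemma 5.4 applies. Indeed, every configuration in the supremum is consistent on the points of $W$, and has diameter at most $2\rho_{i,k}(x)$ there.

For shape data, $D_i$ is at most the smallest distance between points of $W$. Divide $W$ into $q\asymp n_W^2/\log^2n$ congruent cubes. The probability that no two points share one is at most $\exp(-n_W(n_W-1)/(2q))$, since it is largest for equal cell probabilities.

A union bound over the $\lesssim n^{2d}$ possible cubes proves (11) in both cases.

Finally, Hölder's inequality with weights $1-(1+\chi)\gamma$, $\gamma$ and $\chi\gamma$ gives
$$\frac1n\sum_{W\in\mathcal W}n_W^{1-(1+\chi)\gamma}(s_W^d)^\gamma\le n^{-(1+\chi)\gamma}|\mathcal W|^{\chi\gamma}\lesssim(nk^\chi)^{-\gamma}\log n.$$
The term $n^{-2}$ in (11) and the exceptional event contribute $\lesssim n^{-4\alpha}+n^{-1}$, which is negligible. Lemma 5.3 completes the proof. ∎

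**Corollary 5.5** *Let $\gamma<\nu$, $2\le k_n<n$ and $\log k_n/\log n\to\kappa$.*

*(a) If $\kappa\le\kappa^*:=(\nu-\gamma)/(\nu+\gamma)$, then*
$$\mathcal R_n^{\rm sh}(k_n)=n^{-2\alpha(1+\kappa)/d+o(1)}.$$

*(b) $\mathcal R_n^{\rm ind}(k_n)=n^{-2\alpha/d+o(1)}$ if and only if $d=1$ or $\kappa=0$. In all other cases it is smaller by a power of $n$.*

**Proof** Part (a) combines Theorems 3.1 and 5.2. If $d=1$ or $\kappa=0$, part (b) follows from Theorems 3.1, 4.1 and 5.1. Otherwise apply Theorem 5.2 to the first $\lfloor n^{\kappa'}\rfloor$ neighbors, where $0<\kappa'<\min\{\kappa,\kappa^*\}$. ∎

At $\kappa=\kappa^*$ the exponent in (a) is $4\alpha\beta/(4\alpha\beta+d(2\alpha+\beta))$, which for $d=1$ is that of [16]. Thus $n^{\kappa^*+o(1)}$ neighbors are necessary and sufficient for shape estimates to reach it over $\mathcal D$.

If $\gamma\ge\nu$, Theorem 5.1 already gives $n^{-\nu}$, which no estimate can improve. Indeed, for uniform $X$ and $Z\sim\mathcal L(0,v(X))$ the problem is Bernoulli regression for $Z^2$, and the classical bound [17] applies.

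For index estimates with $d\ge2$ and $\kappa>0$, our bounds do not determine the exact exponent.
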